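# A Short Proof of Asymptotic Normality for the Inverse Gaussian Kernel Hazard Rate Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the theorem of Salha (2012) that the Inverse Gaussian (IG) kernel estimator of the hazard rate is asymptotically normal. The data are independent and identically distributed, the point of estimation is a fixed $x>0$ with positive survival probability, and the smoothness and bandwidth conditions are the original ones. One elementary inequality bounds both the kernel and its integral, so no moment of the estimator above the second and no quoted bias or variance expansion is needed. A separate argument shows that the density need only be twice continuously differentiable near $x$.

**Keywords:** Inverse Gaussian kernel, hazard rate function, asymptotic normality, Lindeberg condition.

## 1. Introduction

The hazard rate of a lifetime measures the risk of failure at a given age among the units that have reached that age. It is the density divided by the survivor function, so it can be estimated nonparametrically by a ratio of kernel estimators. The asymptotic theory of such ratios goes back to Watson and Leadbetter (1964).

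Because lifetimes are positive, it is natural to use kernels supported on the positive half-line. Chen (2000) introduced gamma kernels for density estimation, and Scaillet (2004) introduced the IG kernel. Belzile et al. (2022) proved asymptotic normality for a multivariate IG density estimator, with a different parametrization, using a local limit theorem and a uniform bound on the kernel. For hazard rates, Bouezmarni et al. (2011) studied gamma kernels under censoring, and Breuil and Kaakaï (2025) studied the smoothed Nelson–Aalen estimator for a general class of kernels.

Salha (2012) formed the ratio estimator from the IG kernel and stated its asymptotic normality. The proof given there, the only earlier one that we know, has three ingredients. It quotes the bias and variance expansions of Scaillet (2004). It checks Liapounov's condition by a Taylor expansion of a moment of order $2+\delta$. It then controls the denominator by a moment of order $2+2\delta$. This last step treats $\int_0^x u^{-3(1+2\delta)/2}f(u)\,du$ as finite, although the integral diverges whenever the density satisfies $f(0)>0$, as it does for exponential lifetimes.

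In this paper, we replace these three ingredients by one elementary lemma. The inequality in (4) below shows that the numerator is an average of variables of size $O(h^{-1/2})$, where $h$ is the bandwidth. It also shows that the estimated distribution function is an average of variables lying in $[0,11]$. The first bound makes Lindeberg's condition automatic. The second makes the fluctuations of the denominator negligible, whatever the value of $f(0)$.

We keep Salha's outline of treating the numerator, the denominator and then the ratio. Checking Lindeberg's condition through a uniform bound is a standard device. The substitution $y\mapsto z$ used below is classical for the IG distribution; see Shuster (1968) and Chhikara and Folks (1989). The step that we have not seen elsewhere is to make the same substitution in the *mean parameter* of the kernel and combine it with (4).

The proof is contained in Sections 2 and 3. Section 4, which it does not use, weakens the conditions.

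## 2. Preliminaries

This section lists the conditions of Salha (2012), defines the estimator and proves the required properties of the kernel.

**Conditions**

1. The variables $X,X_1,X_2,\dots$ are independent with a common density $f$ on $[0,\infty)$. The function $f$ is twice continuously differentiable there, and $\int_0^\infty (y^3f''(y))^2\,dy<\infty$.

2. The bandwidth $h=h_n>0$ satisfies $h\to0$, $nh\to\infty$ and $nh^{5/2}\to0$ as $n\to\infty$.

Let $F$ be the distribution function, $S=1-F$ the survivor function and $r=f/S$ the hazard rate. We fix $x>0$ and take $n$ so large that $hx\le1$. The letter $C$ denotes finite constants that depend only on $f$ and $x$. With $a_n=\sqrt{nh^{1/2}}$, Condition 2 gives

$$h\to0,\qquad a_n\to\infty,\qquad a_nh\to0. \tag{1}$$

**Definition of the estimator**

Let $\varphi$ be the standard normal density. For $u,y>0$, the IG kernel $K_{IG}(u,1/h)(y)$ is

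$$K_u(y)=\frac{\varphi(z)}{\sqrt{hy^3}},\qquad z=z(u,y)=\frac{y-u}{u\sqrt{hy}}. \tag{2}$$

As a function of $y$, it is a probability density with mean $u$ and variance $u^3h$ (Tweedie, 1957). We quote no other property of the IG distribution. The estimators of $f$ and $F$ are

$$\hat f(u)=\frac1n\sum_{i=1}^nK_u(X_i),\qquad \hat F(x)=\int_0^x\hat f(u)\,du=\frac1n\sum_{i=1}^nW(X_i), \tag{3}$$

where $W(y)=\int_0^xK_u(y)\,du$. Put $\hat S(x)=1-\hat F(x)$. The hazard rate estimator is $\hat r(x)=\hat f(x)/\hat S(x)$, with an arbitrary value if $\hat S(x)=0$.

Squaring $z$ in (2) gives the relation on which the proof rests:

$$\frac uy+\frac yu=2+huz^2,\qquad\text{and hence}\qquad \frac uy\le 2+z^2\quad\text{for }0<u\le x. \tag{4}$$

**Lemma 1.**

Under Condition 1, and for $hx\le1$:

(i) $\sqrt h\,K_x(y)\le C$ for all $y>0$.

(ii) $0\le W(y)\le11$ for all $y>0$.

(iii) $|EK_u(X)-f(u)|\le Ch$ for all $0<u\le x$.

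(iv) $\sqrt h\,E[K_x(X)^2]\to\sigma^2:=\dfrac{f(x)}{2\sqrt\pi\,x^{3/2}}$ as $h\to0$.

**Proof.**

(i) By (4), $\sqrt h\,K_x(y)=y^{-3/2}\varphi(z)\le x^{-3/2}(2+z^2)^{3/2}\varphi(z)$, which is bounded in $z$.

(ii) For fixed $y$, the map $u\mapsto z$ decreases from $+\infty$, with derivative $-(y/u)^2/\sqrt{hy^3}$. Substituting and using (4), we get

$$W(y)=\int_{z(x,y)}^\infty\Big(\frac uy\Big)^2\varphi(z)\,dz\le\int_{-\infty}^\infty(2+z^2)^2\varphi(z)\,dz=11. \tag{5}$$

(iii) By the Cauchy–Schwarz inequality, $f''=y^{-3}\cdot y^3f''$ is integrable on $[1,\infty)$, so $f'$ is bounded. Therefore

$$|f(y)-f(u)-f'(u)(y-u)|\le C(y-u)^2\qquad(0<u\le x,\ y>0).$$

Indeed, for $y\le x+1$ this is Taylor's theorem. For $y>x+1$, the left side is at most $2(y-u)\sup|f'|$, and $y-u>1$. Integrating against $K_u(y)\,dy$, which has mean $u$ and variance $u^3h\le x^3h$, proves (iii).

(iv) For $u=x$, the map $y\mapsto z$ increases from $-\infty$ to $\infty$, with derivative $(x+y)/(2x\sqrt{hy^3})$. Hence

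$$\sqrt h\,E[K_x(X)^2]=\int_{-\infty}^\infty\Big[y^{-3/2}\varphi(z)\Big]\Big[\frac{2xf(y)}{x+y}\Big]\varphi(z)\,dz.$$

The first bracket is bounded by (i), and the second is bounded because $f'$ is. For fixed $z$, the identity in (4) shows that $y\to x$ as $h\to0$. By dominated convergence, the integral tends to $x^{-3/2}f(x)\int\varphi^2=\sigma^2$. ∎

## 3. Main Results

We now prove the two theorems of Salha (2012), with their original numbering. We use the following form of the central limit theorem, in which $N(0,0)$ is the point mass at zero.

*For each $n$, let $Y_{n1},\dots,Y_{nn}$ be independent with mean zero. If $|Y_{ni}|\le\varepsilon_n$ for constants $\varepsilon_n\to0$, and $\sum_i\operatorname{Var}Y_{ni}\to v<\infty$, then $\sum_iY_{ni}\xrightarrow{d}N(0,v)$.*

For $v>0$ this is Lindeberg's theorem (Billingsley, 1995, Theorem 27.2), since the sum in Lindeberg's condition is eventually zero. For $v=0$ it follows from Chebyshev's inequality.

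The first theorem concerns the numerator.

**Theorem 1.**

Under Conditions 1 and 2, for each $x>0$,

$$\sqrt{nh^{1/2}}\,\big(\hat f(x)-f(x)\big)\xrightarrow{d}N\Big(0,\ \frac1{2\sqrt\pi}\,x^{-3/2}f(x)\Big).$$

**Proof.**

We have $a_n(\hat f(x)-E\hat f(x))=\sum_iY_{ni}$, where

$$Y_{ni}=\frac{\sqrt h}{a_n}\big(K_x(X_i)-EK_x(X)\big).$$

Lemma 1(i) gives $|Y_{ni}|\le C/a_n\to0$. Parts (iii) and (iv) give

$$\sum_i\operatorname{Var}Y_{ni}=\sqrt h\,E[K_x(X)^2]-\sqrt h\,\big(EK_x(X)\big)^2\to\sigma^2.$$

Thus $\sum_iY_{ni}\xrightarrow{d}N(0,\sigma^2)$. Finally, $a_n|E\hat f(x)-f(x)|\le Ca_nh\to0$ by (iii). ∎

The next lemma shows that the error in the denominator is negligible on the same scale.

**Lemma 2.**

Under Conditions 1 and 2, for each $x>0$,

$$\sqrt{nh^{1/2}}\,\big(\hat F(x)-F(x)\big)\xrightarrow{p}0.$$

**Proof.**

By (3) and Lemma 1(ii), $\operatorname{Var}\hat F(x)\le121/n$. Integrating Lemma 1(iii) over $(0,x]$ and using Tonelli's theorem gives $|E\hat F(x)-F(x)|\le Ch$. So, by (1),

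$$a_n^2\,E\big[(\hat F(x)-F(x))^2\big]\le121\sqrt h+C(a_nh)^2\to0.\qquad∎$$

Together, these two results give the main theorem.

**Theorem 2.**

Under Conditions 1 and 2, for each $x>0$ at which $r(x)$ is defined, that is, with $S(x)>0$,

$$\sqrt{nh^{1/2}}\,\big(\hat r(x)-r(x)\big)\xrightarrow{d}N\Big(0,\ \frac1{2\sqrt\pi}\,x^{-3/2}\,\frac{r(x)}{S(x)}\Big).$$

**Proof.**

By Lemma 2, $\hat S(x)\xrightarrow{p}S(x)>0$. With probability tending to one, we therefore have $\hat S(x)\neq0$ and

$$a_n\big(\hat r(x)-r(x)\big)=\frac{a_n\big(\hat f(x)-f(x)\big)+r(x)\,a_n\big(\hat F(x)-F(x)\big)}{\hat S(x)}.$$

Theorem 1, Lemma 2 and Slutsky's theorem give the limit $N(0,\sigma^2/S(x)^2)$, which is the stated law. ∎

## 4. Bandwidth and smoothness conditions

Condition 2 was used only through (1), so $nh\to\infty$ can be replaced by $nh^{1/2}\to\infty$. Condition 1 can be made local. This admits Weibull and gamma lifetimes whose densities are unbounded at zero.

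**Theorem 3.**

Let $X_1,X_2,\dots$ be independent with a common density $f$ on $(0,\infty)$ that is twice continuously differentiable in a neighbourhood of $x>0$. If $S(x)>0$, $nh^{1/2}\to\infty$ and $nh^{5/2}\to0$, then the conclusions of Theorems 1 and 2 hold at $x$.

**Proof.**

Relation (1) still holds, and parts (i) and (ii) of Lemma 1 do not involve $f$. Apart from these, Section 3 used only

$$\int K_xf=f(x)+O(h),\qquad \sqrt h\int K_x^2f\to\frac{f(x)}{2\sqrt\pi\,x^{3/2}},\qquad \int Wf=\int_0^xf+O(h). \tag{6}$$

These relations are linear in $f$. Using a smooth cutoff, write $f=f_1+f_2$ with $f_1,f_2\ge0$, where $f_1$ is twice continuously differentiable with compact support in $(0,\infty)$ and $f_2$ vanishes on some interval $|y-x|<\eta$. The proofs of Lemma 1(iii) and (iv) do not use $\int f=1$, so (6) holds for $f_1$. Since $f_2$ is integrable, it remains to show that

$$K_x(y)=O(h),\qquad W(y)=\mathbf 1_{\{y<x\}}+O(h),\qquad\text{uniformly for }|y-x|\ge\eta.$$

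Put $z_0=z(x,y)$. The function $(y-x)/\sqrt y$ is strictly increasing and vanishes at $x$, so on this set $|z_0|\ge c/\sqrt h$ for some $c>0$. The bound $K_x(y)\le(hx^3)^{-1/2}(2+z_0^2)^{3/2}\varphi(z_0)$ then gives the first claim. For $y\ge x+\eta$, (4) and (5) give $W(y)\le\int_{c/\sqrt h}^\infty(2+z^2)^2\varphi(z)\,dz=O(h)$.

For $y\le x-\eta$, put $\rho=u/y$. Since $\sqrt{hy}\,z=1/\rho-1$ and $huz^2=(1-\rho)^2/\rho$, we have

$$\rho^2=1-2\sqrt{hy}\,z+huz^2(2+\rho).$$

By (4), the last term lies between $0$ and $hxz^2(4+z^2)$. Inserting this identity in (5) gives

$$W(y)=\int_{z_0}^\infty\varphi(z)\,dz-2\sqrt{hy}\,\varphi(z_0)+O(h)=1+O(h),$$

because $z_0\le-c/\sqrt h$ and $y<x$. ∎

## 5. Conclusion

At a fixed $x>0$ with $S(x)>0$, the inequality $u/y\le2+z^2$ controls both the numerator and the denominator of the IG hazard rate estimator. Under the original conditions, asymptotic normality then follows from one bias bound, one dominated convergence argument and the central limit theorem for uniformly small summands. The proof covers the cases $f(0)>0$ and $f(x)=0$. The conclusion also holds when $f$ is twice continuously differentiable only near $x$, provided that $nh^{1/2}\to\infty$ and $nh^{5/2}\to0$.

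## References

[1] Belzile, L. R., Desgagné, A., Genest, C. and Ouimet, F. (2022). Normal approximations for the multivariate inverse Gaussian distribution and asymmetric kernel smoothing on $d$-dimensional half-spaces. arXiv:2209.04757.

[2] Billingsley, P. (1995). Probability and Measure, third edition. Wiley, New York.

[3] Bouezmarni, T., El Ghouch, A. and Mesfioui, M. (2011). Gamma kernel estimators for density and hazard rate of right-censored data. Journal of Probability and Statistics, 2011, Article ID 937574.

[4] Breuil, L. and Kaakaï, S. (2025). Nonparametric hazard rate estimation with associated kernels and minimax bandwidth choice. arXiv:2509.24535.

[5] Chen, S. X. (2000). Probability density function estimation using gamma kernels. Ann. Inst. Statist. Math., 52, 471–480.

[6] Chhikara, R. S. and Folks, J. L. (1989). The Inverse Gaussian Distribution: Theory, Methodology, and Applications. Marcel Dekker, New York.

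[7] Salha, R. B. (2012). Hazard rate function estimation using inverse Gaussian kernel. IUG Journal of Natural and Engineering Studies, 20(1), 73–84.

[8] Scaillet, O. (2004). Density estimation using inverse and reciprocal inverse Gaussian kernels. Journal of Nonparametric Statistics, 16, 217–226.

[9] Shuster, J. (1968). On the inverse Gaussian distribution function. J. Amer. Statist. Assoc., 63, 1514–1516.

[10] Tweedie, M. C. K. (1957). Statistical properties of inverse Gaussian distributions. I. Ann. Math. Statist., 28, 362–377.

[11] Watson, G. S. and Leadbetter, M. R. (1964). Hazard analysis I. Biometrika, 51, 175–184.
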